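# Two-timescale Mean-field Langevin Dynamics: From Exponential to Polynomial Dependence on the Ridge

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze the mean-field Langevin dynamics of a two-layer network whose second layer is kept at its ridge-regularized optimum. At temperature $\lambda$ and ridge $\gamma$, the known global convergence rates have order $\exp(-C/(\lambda\gamma))$. We reduce the exponent to $O(1/\lambda+\log(1/\kappa))$, where $\kappa$ is a small-ball probability of the features at scale $\sqrt\gamma$. The same exponent holds for finitely many neurons in discrete time, with a polynomial requirement on the width. A scalar rescaling of the gradient further replaces $1/\lambda$ by the optimal risk divided by $\lambda$. Consequently, tanh networks learn KL-restricted Barron spaces under Gaussian inputs in polynomially many steps in every fixed dimension. Lower bounds show that both terms of the new exponent are needed.

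## 1 Introduction

Mean-field analysis turns the training of a wide two-layer network into a convex problem over distributions. Noisy gradient descent then becomes the mean-field Langevin dynamics (MFLD), which converges linearly under a uniform log-Sobolev inequality (LSI) (Nitanda et al., 2022; Chizat, 2022). Takakura and Suzuki (2024) extended this theory to a trainable second layer by taking a two-timescale limit, in which training amounts to learning a kernel. Their main convergence theorem gives the rate $2\lambda\alpha_{\rm TS}$, where
$$\alpha_{\rm TS}=\lambda_w\exp\Big(-\frac{2c_l^2}{\lambda\gamma}\Big).$$
Here $\lambda_w$ is the weight decay, and $c_l$ bounds the labels or the loss derivative. Their particle error also contains $1/\alpha_{\rm TS}$.

Wang et al. (2024) refined this estimate on compact parameter spaces and combined it with annealing. Their time to reach a fixed relative accuracy is $\exp(O(\gamma^{-1}\log\gamma^{-1}))$. Since consistent estimation requires $\gamma\to0$, both guarantees are exponential in the target accuracy. This leads to the following question:

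*Does a small ridge on the second layer really make the first layer exponentially slow to train?*

We show that it does not, provided that the initial distribution covers the features well. Our contributions are as follows.

- We prove linear convergence with exponent $O(1/\lambda+\log(1/\kappa))$, for the MFLD and for its time and particle discretization (Theorem 3.4). The theorem covers the original algorithm and a faster rescaled version.
- On compact parameter spaces, we reach a fixed relative accuracy in time polynomial in $1/\gamma$ (Corollary 3.5).
- For tanh networks and a Barron space of KL radius $M$, training on $n$ Gaussian samples in dimension $d$ takes $e^{O(M)}n^{O(d)}$ steps with $O(n^2)$ neurons (Theorem 4.3).
- We show that both terms of the exponent are necessary, and determine the worst-case degree of the polynomial in $1/\gamma$ up to an additive one (Theorem 5.1).

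### 1.1 Related Works

**Two-timescale Limit.** The closest works are Takakura and Suzuki (2024) and Wang et al. (2024). The latter obtain the LSI constant $\exp(-O(U/(\lambda\gamma)))$, where $U$ is the current risk. They also prove a polynomial local rate for a single-neuron teacher. Barboni et al. (2025) study the noiseless flow in a teacher–student model. Our result is global and needs no teacher.

**Mean-field Analysis.** Uniform-in-time particle bounds are due to Chen et al. (2022) and Suzuki et al. (2023a). Nitanda (2024), Chewi et al. (2024) and Nitanda et al. (2025) removed the LSI constant from the particle error, but a uniform LSI constant still governs their speed of convergence. We adapt the conditional entropy sandwich of Nitanda et al. (2025) and dispense with their uniform LSI. Wang and Chizat (2026) obtain local rates from a Poincaré inequality at the minimizer.

**Loss-dependent Temperature.** Lowering the temperature along with the risk is an idea of Suzuki et al. (2023b), also used by Wang et al. (2024). Our rescaling implements it through a concave transform of the risk, as in landscape modification (Fang et al., 1997; Choi and Wang, 2023).

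### 1.2 Notations

We write $\mathrm{KL}(\mu\|p)=\int\log\frac{d\mu}{dp}\,d\mu$ and $I(\mu\|p)=\int|\nabla\log\frac{d\mu}{dp}|^2d\mu$. The total mass of $|\mu-\mu'|$ is $\|\mu-\mu'\|_1$, and $\mathcal W_p$ is the Wasserstein distance. The output space $\mathbb R^T$ has norm $|a|^2=\frac1T\sum_ja_j^2$, while parameters carry the Euclidean norm. The norm of $L^2(\rho)$ is $\|\cdot\|$. For $W=(w_1,\dots,w_N)$, let $\mu_W=\frac1N\sum_i\delta_{w_i}$.

## 2 Problem Settings

### 2.1 Two-layer Networks in the Two-timescale Limit

Let $\rho$ be a population or empirical law of $(x,y)\in\mathbb R^d\times\mathbb R^T$. A neuron with parameter $w\in\mathbb R^{d'}$ computes $h_w=h(\cdot;w)$. The risk is $L(f)=\frac1T\sum_j\mathbb E_\rho[l_j(f_j,y_j)]$.

**Assumption 2.1.** The activation is twice differentiable in $w$, with $|h|\le1$, $\mathbb E_\rho\sup_w|\nabla_wh|^2\le c_R^2$ and $\mathbb E_\rho\sup_w\|\nabla_w^2h\|_{\rm op}^2\le c_L^2$. Each $l_j(\cdot,y)$ is nonnegative and convex with a 1-Lipschitz derivative. Finally, $L(0)\le U_0$ for some $U_0\in(0,\infty)$.

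This assumption is in force throughout. The condition on $h$ is that of Takakura and Suzuki (2024), and the squared and logistic losses are both covered.

For $\gamma>0$, which is $\bar\lambda_a=\lambda\lambda_a$ in their notation, optimizing the second layer gives
$$U(\mu)=\min_{a\in L^2(\mu;\mathbb R^T)}\Big\{L\Big(\int a(w)h_w\,d\mu\Big)+\frac\gamma2\int|a|^2d\mu\Big\}\le U_0.$$
Let $f_\mu$ be the optimal network and $r_\mu=\nabla L(f_\mu)$. The optimal weights are $a_\mu(w)=-\gamma^{-1}\mathbb E_\rho[r_\mu h_w]$, and we set $v_\mu=\frac\gamma2|a_\mu|^2$.

With $\nu=N(0,I/\lambda_w)$, the objective and its $N$-particle version are
$$\mathcal G(\mu)=U(\mu)+\lambda\mathrm{KL}(\mu\|\nu),\qquad \mathcal G^N(P)=\mathbb E_PU(\mu_W)+\frac\lambda N\mathrm{KL}(P\|\nu^{\otimes N}).$$
These are the objectives of Takakura and Suzuki (2024), up to a common additive constant and division of the second by $N$.

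The minimizer $\mu^*$ of $\mathcal G$ is unique and satisfies $\mu^*\propto e^{v_{\mu^*}/\lambda}\nu$ (Chizat, 2022, Proposition 2.3). We write $\mathcal G^*=\mathcal G(\mu^*)$ and $U^*=U(\mu^*)$.

### 2.2 Mean-field Langevin Dynamics

Fix a level $\tau\in(0,U_0]$ and define
$$\theta(u)=\min\{1,\tau/u\},\qquad V_\mu=\lambda^{-1}\theta(U(\mu))\,v_\mu.$$
Starting from $\mu_0=\nu$, we consider
$$dw_t=\lambda\big(\nabla V_{\mu_t}(w_t)-\lambda_ww_t\big)dt+\sqrt{2\lambda}\,dZ_t,\tag{1}$$
where $\mu_t$ is the law of $w_t$ and $Z_t$ is a Brownian motion. Its discretization starts from $P_0=\nu^{\otimes N}$ and reads
$$w_i^{(k+1)}=w_i^{(k)}+\eta\lambda\big(\nabla V_{\mu_{W_k}}(w_i^{(k)})-\lambda_ww_i^{(k)}\big)+\sqrt{2\eta\lambda}\,\xi_i^{(k)},\tag{2}$$
with independent standard Gaussian $\xi_i^{(k)}$. The law of $W_k$ is denoted by $P_k$.

For $\tau=U_0$ we have $\theta\equiv1$, so (1) and (2) are exactly the algorithms of Takakura and Suzuki (2024). A smaller $\tau$ shrinks the data gradient while the risk exceeds $\tau$. Measured in the time $\int_0^t\theta\,dt'\le t$, (1) is the MFLD annealed at temperature $\lambda\max\{1,U(\mu_t)/\tau\}$.

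## 3 Convergence Analysis

We use the constants
$$\beta=\frac\tau\lambda,\qquad B=\frac\beta\gamma,\qquad S=\frac{3B}\gamma,\qquad c_\tau=\frac{2U_0}\tau-1.$$
Earlier analyses bound the LSI constant of the proximal Gibbs distribution $p_\mu\propto e^{V_\mu}\nu$ through $\sup V_\mu$, which can have order $B$. The *average* of $V_\mu$, however, has a bound that does not involve the ridge.

**Lemma 3.1.** Let $\mu,\mu'$ be nonnegative measures of mass at most one. The first variation of $U$ is $-v_\mu$, and
$$U(\mu)-U(\mu')\le\int v_\mu\,d(\mu'-\mu).\tag{3}$$
Moreover:

(a) $0\le V_\mu\le B$ and $\int V_\mu\,d\mu\le\beta$.

(b) $|\sqrt{V_\mu(w)}-\sqrt{V_\mu(w')}|\le\sqrt B\,\|h_w-h_{w'}\|$, $\ |\nabla V_\mu|\le2c_RB$, and $\|\nabla^2V_\mu\|_{\rm op}\le2(c_R^2+c_L)B$.

(c) $\|V_\mu-V_{\mu'}\|_\infty\le S\|\mu-\mu'\|_1$. For probability measures, also $\|\nabla V_\mu-\nabla V_{\mu'}\|_\infty\le4c_R^2S\,\mathcal W_1(\mu,\mu')$.

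The proof is in Appendix B.1. The first variation and the convexity (3) are due to Takakura and Suzuki (2024). To pass from an average to a supremum, we measure how well $\nu$ covers the features.

**Definition 3.2.** The small-ball function is
$$\kappa(\delta)=\inf_w\nu\{w':\|h_{w'}-h_w\|\le\delta\}.$$
Fix any $\delta>0$ with $\kappa=\kappa(\delta)>0$; one exists because $\kappa(2)=1$. Set
$$b=\beta+\log(8/\kappa),\qquad\Lambda=\min\Big\{B,\ \big(\sqrt b+\delta\sqrt B\big)^2\Big\}.$$

**Lemma 3.3.** Every probability density $\mu$ with $I(\mu\|p_\mu)<\infty$ satisfies
$$\mathrm{KL}(\mu\|p_\mu)\le\frac{e^\Lambda}{2\lambda_w}I(\mu\|p_\mu)\qquad\text{or}\qquad I(\mu\|p_\mu)\ge6\lambda_we^{-\Lambda}.$$

The proof is in Appendix B.2. The LSI constant of $p_\mu$ may still be tiny. The lemma shows that when this happens, the dissipation is bounded below anyway. We can now state the main result.

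**Theorem 3.4.** Assume $\min\{U_0,4U^*\}\le\tau\le U_0$.

(i) Let $\alpha=\dfrac{\lambda_we^{-\Lambda}}{c_\tau(1+\beta)}$. Then, for all $t\ge0$,
$$\mathcal G(\mu_t)-\mathcal G^*\le c_\tau e^{-2\alpha\lambda t}\big(\mathcal G(\mu_0)-\mathcal G^*\big).$$

(ii) Let
$$D=8+B+\frac{4c_R^2B^2}{\lambda_w},\qquad\ell=\lambda_w+2(c_R^2+c_L)B+4c_R^2S,\qquad\alpha'=\frac{\lambda_we^{-\Lambda}}{c_\tau D}.$$
If $N\ge4S\log_2D$ and $\eta\le1/(4\lambda\ell)$, then for all $k\ge0$,
$$\mathcal G^N(P_k)-\mathcal G^*\le c_\tau e^{-\alpha'\lambda\eta k}\big(\mathcal G^N(P_0)-\mathcal G^*\big)+\frac{18c_\tau^2\tau}{\gamma^2N}+\frac{4c_\tau\lambda^2\ell^2d'\eta}{\alpha'}.$$

The proof is in Appendix B.3.

For comparison, take the original algorithm, so that $\tau=U_0$ and $c_\tau=1$. Take also the squared loss with $|y_j|\le c_l$ and $U_0=c_l^2/2$. The exponential factor in $\alpha_{\rm TS}$ is then $e^{-4B}=e^{-4U_0/(\lambda\gamma)}$. Ours is always at least $e^{-B}$, and the choice $\delta=\sqrt\gamma$ gives
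$$e^{-\Lambda}\ge\tfrac1{64}\,\kappa(\sqrt\gamma)^2\,e^{-4U_0/\lambda}.$$
Thus the ridge leaves the exponential whenever $\kappa$ is polynomial. The required width and the particle error are polynomial for every $\kappa$. With the smallest admissible $\tau$, the quantity $\beta=U_0/\lambda$ improves further to at most $4U^*/\lambda$.

**Corollary 3.5.** Let $\gamma,\epsilon\in(0,1]$, $U_0=L(0)$, $U_{\min}=\inf_\mu U(\mu)$ and $K=\log(8/\kappa(\gamma\epsilon/10))<\infty$. Run (1) with $\lambda=\epsilon U_{\min}/(4K)$ and $\tau=\min\{U_0,6U_{\min}\}$. Then $U(\mu_t)\le(1+\epsilon)U_{\min}$ for all
$$t\ge\frac{200\,e^{32K/\epsilon}}{\lambda_wU_0\gamma^2}\log\frac8{\epsilon\gamma^2}.$$

The proof is in Appendix B.4.

**Remark 3.6.** Theorem 3.4(i) and Corollary 3.5 use $\nu$ only through its LSI and the dissipation identity. They therefore hold with the same proofs on a compact manifold, as in Wang et al. (2024). There $\nu$ is uniform, $\lambda_w$ is its LSI constant, and the weight decay term is absent.

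In that setting $\kappa(\delta)\gtrsim\delta^{d'}$ for $\delta\le1$, so the time in Corollary 3.5 is
$$\exp\Big(O\Big(\frac{d'}\epsilon\log\frac2{\gamma\epsilon}\Big)\Big).$$
The corresponding bound of Wang et al. (2024, Theorem 4.2) has an additional factor $1/\gamma$ in the exponent.

## 4 Computational Complexity for Barron Spaces

We now take $h(x;w)=\tanh(w\cdot z)$ with $z=(x,1)$ and $d'=d+1$. Assumption 2.1 holds with $c_R^2=\mathbb E_\rho|z|^2$ and $c_L^2=\mathbb E_\rho|z|^4$ whenever these are finite.

**Assumption 4.1.** There are $c_A>0$ and $\zeta\ge0$ such that $\rho(|e\cdot z|\le t)\le c_At+\zeta$ for all unit vectors $e$ and all $t>0$.

Standard Gaussian inputs satisfy this with $c_A=4$ and $\zeta=0$. Their empirical law satisfies it with high probability for $\zeta=O(\sqrt{d'/n})$; see Appendix C.2.

**Proposition 4.2.** Under Assumption 4.1, $\delta$ can be chosen so that
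$$\Lambda\le6\beta+4\zeta B+5(\lambda_wc_A^2B^2)^{1/3}+2d'\log\Big(1+3c_R\sqrt{\tfrac{d'}{\gamma\lambda_w}}\Big)+5.$$

The proof is in Appendix C.1. Suppose that $\zeta=O(\gamma)$. In the scaling of Takakura and Suzuki (2024), where $\lambda_a$ and $\lambda_w$ are fixed, the exponent of their unmodified algorithm falls from order $\lambda^{-2}$ to $O(\lambda^{-4/3})$. With the smaller weight decay $\lambda_w=\gamma^2$, the rate is polynomial in $\gamma$ for fixed $\beta$. A small weight decay costs only a logarithm statistically, which gives the next result.

**Theorem 4.3.** Let $T=1$ and $f^\circ=\int a^\circ h_w\,d\mu^\circ$, where $\|a^\circ\|_{L^2(\mu^\circ)}\le1$ and $\mathrm{KL}(\mu^\circ\|N(0,I))\le M$. Draw $n\ge3$ independent inputs from $N(0,I_d)$, label them by $f^\circ$, and use the empirical squared loss. Put $M'=M+\frac{d'}2\log n$ and assume $\epsilon_n:=\sqrt{M'/n}\le1/16$. Set
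$$\lambda=\epsilon_n/M',\qquad\gamma=2\epsilon_n,\qquad\lambda_w=1/n,\qquad\tau=8\epsilon_n.$$
Then there are a width $N=O(n^2)$, a step size $\eta$ and $k\le e^{O(M)}n^{O(d)}$ such that, with probability at least $0.9$,
$$\|f_{\mu_{W_k}}-f^\circ\|^2_{L^2(N(0,I_d))}=O\Big(\sqrt{\frac{M+d\log n}n}\Big).$$
All implied constants are universal.

The proof is in Appendix C.2. At these parameters, $\alpha_{\rm TS}=\lambda_we^{-n}$. Even a risk-dependent supremum bound, evaluated at risk level $\tau$, gives only $e^{-B}=e^{-4\sqrt{nM'}}$.

## 5 Lower Bounds on the Convergence Time

Let $T=1$ and $\lambda_w=1$, and use the squared loss on one data point with label $1$, so that $U_0=1/2$. Let $t_*$ be the first time at which (1) satisfies $\mathcal G(\mu_t)-\mathcal G^*\le1/20$.

**Theorem 5.1.** Let $\lambda\in(0,1]$ and $\tau\in(0,1/2]$. The following hold for all $\gamma\le\gamma_0(d')$, with constants depending only on $d'$.

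(i) For $d'\ge3$, there is a smooth activation with $c_R=O(1)$ and $\kappa(\sqrt\gamma)\ge c\gamma^{d'/2}$ such that $\mathcal G^*=O(1/\log(1/\gamma))$ and
$$t_*\ge c\,\lambda^{-1}e^{\beta/9}\,\gamma^{1-d'/2}\log^{-2d'}(1/\gamma).$$

(ii) For $d'=1$, there is a smooth activation with $c_R,c_L=O(1)$ such that $t_*\ge\exp(1/(40\lambda\gamma))$.

The proof is in Appendix D. Part (i) shows that the exponent $O(\beta+\log(1/\kappa))$ is optimal up to a constant factor.

For fixed $\lambda,\tau,d'$, Theorem 3.4(i) gives $t_*\le\gamma^{-d'/2-o(1)}$ whenever $\tau$ is admissible and $\kappa(\sqrt\gamma)\ge c\gamma^{d'/2}$, regardless of $c_L$. The worst-case degree in this class therefore lies between $d'/2-1$ and $d'/2$. Part (ii) shows that, without a coverage quantity such as $\kappa$, the order $1/(\lambda\gamma)$ of the earlier exponent cannot be improved.

## 6 Conclusion

The global rate of the two-timescale MFLD is controlled by the average of the potential and by how well the initial distribution covers the features. Under polynomial coverage, this removes the exponential dependence on the ridge, also at finite width and in discrete time. The bounds remain exponential in the dimension, which Theorem 5.1 shows is unavoidable for general activations. For tanh networks with fixed weight decay, we do not know whether the exponent $\lambda^{-4/3}$ is optimal.

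## A Auxiliary Lemmas

**Lemma A.1** (Bakry and Émery, 1985; Holley and Stroock, 1987). If $0\le V\le c$ and $p\propto e^V\nu$, then $\mathrm{KL}(\mu\|p)\le\frac{e^c}{2\lambda_w}I(\mu\|p)$. In addition, $\nu$ satisfies the Poincaré inequality
$$\iint(f(w)-f(w'))^2\,d\nu\,d\nu\le\frac2{\lambda_w}\int|\nabla f|^2d\nu.$$

**Lemma A.2** (Chizat, 2022, Proposition 2.4, Section 2.4 and Eq. (15)). Suppose that $\nabla\frac{\delta G}{\delta\mu}(\mu)(w)$ is Lipschitz in $w$ and in $\mu$ with respect to $\mathcal W_2$. Then $N\nabla_{w_i}G(\mu_W)=\nabla\frac{\delta G}{\delta\mu}(\mu_W)(w_i)$, and the MFLD of $G$ is well posed. If $G+\lambda\int\mu\log\mu$ is finite initially, it decreases along the MFLD at rate $\lambda^2I(\mu_t\|p_t)$, where $p_t\propto\exp(-\frac1\lambda\frac{\delta G}{\delta\mu}(\mu_t))$. These facts do not use convexity of $G$.

**Lemma A.3.** Let $\pi\propto e^{-\Psi}$ on $\mathbb R^m$, with $\nabla\Psi$ $\ell$-Lipschitz. Let $Q_t$ be the law of $X_t=X_0-t\nabla\Psi(X_0)+\sqrt2Z_t$, where $X_0$ has finite second moment. For $0<t\le1/(4\ell)$,
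$$\tfrac d{dt}\mathrm{KL}(Q_t\|\pi)\le-\tfrac12I(Q_t\|\pi)+4\ell^2mt.$$

*Proof.* Put $I=I(Q_t\|\pi)$ and $e_t=\mathbb E|\nabla\Psi(X_t)-\nabla\Psi(X_0)|^2$. Balasubramanian et al. (2022), following Vempala and Wibisono (2019), show that
$$\tfrac d{dt}\mathrm{KL}(Q_t\|\pi)\le-\tfrac34I+e_t,\qquad\mathbb E|\nabla\Psi(X_t)|^2\le I+2\ell m.$$
Hence $\mathbb E|\nabla\Psi(X_0)|^2\le2e_t+2I+4\ell m$, and
$$e_t\le\ell^2t^2(2e_t+2I+4\ell m)+2\ell^2mt\le\tfrac18(e_t+I)+3\ell^2mt.$$
Thus $e_t\le I/7+4\ell^2mt$. ∎

## B Proofs for Section 3

### B.1 Proof of Lemma 3.1

The risk $L$ is convex and 1-smooth on $L^2(\rho;\mathbb R^T)$, so its conjugate $L^*$ is 1-strongly convex. Fenchel duality gives
$$U(\mu)=\max_r\Big\{-L^*(r)-\frac1{2\gamma}\int|\mathbb E_\rho[rh_w]|^2d\mu\Big\},$$
with maximizer $r_\mu$. Evaluating the objective for $\mu'$ at $r_\mu$ and using strong concavity yields
$$U(\mu')\ge U(\mu)-\int v_\mu\,d(\mu'-\mu)+\tfrac12\|r_\mu-r_{\mu'}\|^2.\tag{4}$$
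This proves (3).

Write $u=U(\mu)$. Since $L$ is nonnegative and 1-smooth, $\|r_\mu\|^2\le2L(f_\mu)\le2u$. Applying Cauchy–Schwarz to $v_\mu(w)=|\mathbb E_\rho[r_\mu h_w]|^2/(2\gamma)$ gives
$$v_\mu\le\frac u\gamma,\qquad\big|\sqrt{v_\mu(w)}-\sqrt{v_\mu(w')}\big|\le\sqrt{\frac u\gamma}\,\|h_w-h_{w'}\|,\tag{5}$$
as well as $|\nabla v_\mu|\le2c_Ru/\gamma$ and $\|\nabla^2v_\mu\|_{\rm op}\le2(c_R^2+c_L)u/\gamma$. Also, $\int v_\mu\,d\mu$ is the penalty term of $U(\mu)$, so it is at most $u$. Since $\theta(u)u\le\tau$, parts (a) and (b) follow.

For (c), use primes for quantities at $\mu'$ and assume by symmetry that $u\ge u'$. The case $u=0$ is trivial. Cauchy–Schwarz gives
$$\|v-v'\|_\infty\le\frac{\sqrt{2u}}\gamma\|r-r'\|,\qquad\|\nabla v-\nabla v'\|_\infty\le2c_R\frac{\sqrt{2u}}\gamma\|r-r'\|.$$
Let $\mathsf d$ be either $\|\mu-\mu'\|_1$ or, for probability measures, $2c_R\mathcal W_1(\mu,\mu')$. Adding (4) to its symmetric version gives $\|r-r'\|^2\le\int(v-v')\,d(\mu'-\mu)$. Hence $\|r-r'\|\le\sqrt{2u}\,\mathsf d/\gamma$.

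Similarly, (3) gives $u-u'\le u\mathsf d/\gamma$. As $\theta(u)u\ge\theta(u')u'$, we obtain
$$0\le\theta(u')-\theta(u)\le\theta(u')(1-u'/u)\le\theta(u')\,\mathsf d/\gamma.$$
Therefore
$$\lambda|V_\mu-V_{\mu'}|\le\theta(u)|v-v'|+(\theta(u')-\theta(u))v'\le\frac{2\tau\mathsf d}{\gamma^2}+\frac{\tau\mathsf d}{\gamma^2}=\lambda S\mathsf d.$$
For gradients, each term gains a factor $2c_R$. This proves (c).

Finally, (3) in both directions and the continuity of $\mu\mapsto v_\mu$ identify the first variation. ∎

### B.2 Proof of Lemma 3.3

We first record that, for every $\mu$,
$$\sup V_\mu>\Lambda\quad\Longrightarrow\quad\Lambda\ge b\ \text{ and }\ \nu(V_\mu\ge b)\ge\kappa.\tag{6}$$
Indeed, $V_\mu\le B$ then forces $\Lambda=(\sqrt b+\delta\sqrt B)^2$. If $V_\mu(w)>\Lambda$, Lemma 3.1(b) gives $V_\mu(w')\ge b$ whenever $\|h_{w'}-h_w\|\le\delta$.

If $\sup V_\mu\le\Lambda$, Lemma A.1 gives the first alternative. Otherwise, put $\phi=d\mu/d\nu$, $g=\phi e^{-V_\mu}$ and $I=I(\mu\|p_\mu)$. Since $V_\mu\ge0$, we have $g\le\phi$, so
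$$4\int|\nabla\sqrt g|^2d\nu=\int|\nabla\log g|^2g\,d\nu\le I.$$
By Jensen's inequality and Lemma 3.1(a), $\int g\,d\nu=\int e^{-V_\mu}d\mu\ge e^{-\beta}$. On the other hand, $\int_{\{V_\mu\ge b\}}g\,d\nu\le e^{-b}$.

Integrate the elementary inequality
$$g(w)\le2g(w')+2\big(\sqrt{g(w)}-\sqrt{g(w')}\big)^2\tag{7}$$
against $\nu\otimes\nu$ over all $w$ and over $w'\in\{V_\mu\ge b\}$. By (6) and the Poincaré inequality,
$$\kappa e^{-\beta}\le2e^{-b}+I/\lambda_w.$$
The left side equals $8e^{-b}$. Hence $I\ge6\lambda_we^{-b}\ge6\lambda_we^{-\Lambda}$. ∎

### B.3 Proof of Theorem 3.4

Let $\Phi(u)=\int_0^u\theta$, so that the first variation of $\Phi\circ U$ is $-\lambda V_\mu$. By Lemma 3.1, Lemma A.2 applies to $G(\mu)=\Phi(U(\mu))+\frac{\lambda\lambda_w}2\int|w|^2d\mu$. Define
$$\begin{aligned}\Delta(\mu)&=\Phi(U(\mu))+\lambda\mathrm{KL}(\mu\|\nu)-\mathcal G^*,\\ \Gamma(\mu)&=\theta(U(\mu))(U(\mu)-U^*)+\lambda\mathrm{KL}(\mu\|\nu)-\lambda\mathrm{KL}(\mu^*\|\nu).\end{aligned}$$
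For an $N$-particle law $P$, define $\Delta^N(P)$ and $\Gamma^N(P)$ by averaging the terms involving $U(\mu_W)$ over $P$ and replacing $\mathrm{KL}(\mu\|\nu)$ by $\frac1N\mathrm{KL}(P\|\nu^{\otimes N})$.

**Lemma B.1.** We have $\Delta\le\mathcal G-\mathcal G^*\le c_\tau\min\{\Delta,\Gamma\}$. The same holds for $\Delta^N,\mathcal G^N,\Gamma^N$.

*Proof.* Put $u=U(\mu)$ and $\omega=\int v_{\mu^*}\,d(\mu-\mu^*)\ge-U^*$. The Gibbs form of $\mu^*$ gives
$$\lambda\mathrm{KL}(\mu\|\nu)-\lambda\mathrm{KL}(\mu^*\|\nu)=\lambda\mathrm{KL}(\mu\|\mu^*)+\omega.$$
Thus $\mathcal G-\mathcal G^*$, $\Delta$ and $\Gamma$ equal $\lambda\mathrm{KL}(\mu\|\mu^*)$ plus, respectively,
$$R_0=u-U^*+\omega,\qquad R_1=\Phi(u)-U^*+\omega,\qquad R_2=\theta(u)(u-U^*)+\omega.$$
The particle versions equal $\frac\lambda N\mathrm{KL}(P\|(\mu^*)^{\otimes N})+\mathbb E_PR_j(\mu_W)$. Since $R_1\le R_0$ and $c_\tau\ge1$, it suffices to show $R_0\le c_\tau R_j$ for $j=1,2$ and every probability measure $\mu$.

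If $u\le\tau$, the three quantities coincide and are nonnegative by (3). If $u>\tau$, then $\tau<U_0$, so $\tau\ge4U^*$ and $R_j\ge\tau-2U^*\ge\tau/2$. Moreover,
$$R_0-R_j\le u-\tau\le U_0-\tau=(c_\tau-1)\tau/2\le(c_\tau-1)R_j.\qquad∎$$

**Proof of part (i).** By (3),
$$\Gamma(\mu)\le\lambda\mathrm{KL}(\mu\|p_\mu)-\lambda\mathrm{KL}(\mu^*\|p_\mu)\le\lambda\mathrm{KL}(\mu\|p_\mu).$$
By Lemma A.2, $\frac d{dt}\Delta(\mu_t)=-\lambda^2I_t$, where $I_t=I(\mu_t\|p_{\mu_t})$. In particular,
$$\Delta(\mu_t)\le\Delta(\nu)\le U_0\le c_\tau\lambda\beta.$$

In the first alternative of Lemma 3.3, Lemma B.1 gives $\Delta(\mu_t)\le c_\tau\lambda e^\Lambda I_t/(2\lambda_w)$. In the second, the last display gives $\Delta(\mu_t)\le c_\tau\lambda\beta e^\Lambda I_t/(6\lambda_w)$. In both cases $\Delta(\mu_t)\le\lambda I_t/(2\alpha)$. Grönwall's inequality and Lemma B.1 finish the proof.

**Proof of part (ii).** Let $\pi\propto\exp(-N\Phi(U(\mu_W))/\lambda)\,\nu^{\otimes N}$. Fix a law $P$ with finite entropy and second moment such that $J:=I(P\|\pi)/N<\infty$. Put $s=2S/N$. The condition on $N$ gives $1/s\ge2\log_2D\ge6$.

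Let $W^{i,w}$ be $W$ with $w_i$ replaced by $w$, and let $\mu_W^{-i}=\mu_W-\delta_{w_i}/N$. Define $m(W)=\sup_wV_{\mu_W}(w)$ and
$$V_i(W)=\frac N\lambda\Big[\Phi(U(\mu_W^{-i}))-\Phi(U(\mu_W))\Big]=\int_0^1V_{\mu_W^{-i}+t\delta_{w_i}/N}(w_i)\,dt.$$
Lemmas 3.1 and A.2 give $0\le V_i\le B$, $|\nabla_{w_i}V_i|\le2c_RB$, and
$$|V_i(W^{i,w})-V_{\mu_W}(w)|\le s,\qquad|m(W^{i,w})-m(W)|\le s.\tag{8}$$
Let $P^i$ and $\pi^i$ be the conditional laws of $w_i$ given the other particles. Then $\pi^i\propto e^{V_i}\nu$.

*Step 1: configurations with a high potential are rare unless $J$ is large.* Let $Q(t)=P(m>t)$. We claim that
$$Q(\Lambda+1)\le2^{-1/s}+\frac{e^\Lambda J}{2\lambda_w}.\tag{9}$$
This is trivial if $\Lambda=B$, so we may assume $\Lambda\ge b$.

Put $\phi=dP/d\nu^{\otimes N}$ and $g_i=\phi e^{-V_i}$. Then $g_i\le\phi$ and $\nabla_{w_i}\log g_i=\nabla_{w_i}\log\frac{dP}{d\pi}$. The Poincaré inequality in the variable $w_i$ gives
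$$\frac1N\sum_i\iint\Big(\sqrt{g_i(W)}-\sqrt{g_i(W^{i,w})}\Big)^2d\nu^{\otimes N}(W)\,d\nu(w)\le\frac J{2\lambda_w}.$$

For $t\ge\Lambda$, let $A_t=\{(W,w):m(W)>t,\ V_{\mu_W}(w)\ge b\}$. By (8) and Lemma 3.1(a), $\frac1N\sum_iV_i(W)\le\beta+s$ for every $W$. Hence (6) and Jensen's inequality give
$$\frac1N\sum_i\iint_{A_t}g_i(W)\ge\kappa\,\mathbb E_P\Big[\mathbf 1_{m>t}\frac1N\sum_ie^{-V_i}\Big]\ge8e^{-b-s}Q(t).$$
On $A_t$, (8) gives $V_i(W^{i,w})\ge b-s$ and $m(W^{i,w})>t-s$. Since $W^{i,w}$ has law $\nu^{\otimes N}$ under the integrating measure,
$$\iint_{A_t}g_i(W^{i,w})\le e^{-b+s}Q(t-s).$$

Applying (7) to $g_i$ and combining the last three displays yields
$$8e^{-b-s}Q(t)\le2e^{-b+s}Q(t-s)+J/\lambda_w.$$
Since $e^{2s}\le2$, it follows that
$$Q(t)\le\tfrac12Q(t-s)+\frac{e^\Lambda J}{4\lambda_w}\qquad(t\ge\Lambda).$$
Iterating $\lfloor1/s\rfloor+1$ times from $t=\Lambda+1$ proves (9).

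*Step 2: the conditional entropies.* Let $\bar K=\frac1N\sum_i\mathbb E\,\mathrm{KL}(P^i\|\pi^i)$, and note that $J=\frac1N\sum_i\mathbb E\,I(P^i\|\pi^i)$. Fix the particles other than $w_i$.

If $\sup_{w_i}V_i\le\Lambda+2$, Lemma A.1 gives $\mathrm{KL}(P^i\|\pi^i)\le\frac{8e^\Lambda}{2\lambda_w}I(P^i\|\pi^i)$. Otherwise, (8) shows that $m(W)>\Lambda+1$ for every value of $w_i$. In that case we use the LSI of $\nu$:
$$\mathrm{KL}(P^i\|\pi^i)\le\mathrm{KL}(P^i\|\nu)+B\le\frac{I(P^i\|\pi^i)+4c_R^2B^2}{\lambda_w}+B=\frac{I(P^i\|\pi^i)}{\lambda_w}+D-8.$$
Averaging the two cases and using (9),
$$\bar K\le\frac{8e^\Lambda J}{2\lambda_w}+(D-8)Q(\Lambda+1)\le\frac{De^\Lambda J}{2\lambda_w}+D2^{-1/s}\le\frac{De^\Lambda J}{2\lambda_w}+s.$$
The last step holds because both $D$ and $1/s$ are at most $2^{1/(2s)}$.

*Step 3: the entropy sandwich.* This step adapts Nitanda et al. (2025). Since $\mathrm{KL}(\mu^*\|\pi^i)\ge0$,
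$$\mathrm{KL}(P^i\|\pi^i)\ge\mathrm{KL}(P^i\|\nu)-\mathrm{KL}(\mu^*\|\nu)+\int V_i\,d(\mu^*-P^i).$$
Tensorization of entropy gives $\sum_i\mathbb E\,\mathrm{KL}(P^i\|\nu)\ge\mathrm{KL}(P\|\nu^{\otimes N})$. By (8) and (3),
$$\frac1N\sum_i\mathbb E\int V_i\,d(\mu^*-P^i)\ge\mathbb E_P\int V_{\mu_W}\,d(\mu^*-\mu_W)-2s\ge\frac1\lambda\mathbb E_P[\theta(U)(U-U^*)]-2s,$$
where $U=U(\mu_W)$. Thus $\Gamma^N(P)\le\lambda(\bar K+2s)$. Lemma B.1 and Step 2 now give
$$\Delta^N(P)\le\frac{\lambda J}{2\alpha'}+3c_\tau\lambda s=\frac{\lambda J}{2\alpha'}+\frac{18c_\tau\tau}{\gamma^2N}.\tag{10}$$

*Step 4: time discretization.* The update (2) is the unadjusted Langevin algorithm for $\pi$ with step $\lambda\eta$. By Lemma 3.1(b,c) and $\mathcal W_1(\mu_W,\mu_{W'})\le|W-W'|/\sqrt N$, the map $\nabla\log\pi$ is $\ell$-Lipschitz.

The functional $\Delta^N$ differs from $\frac\lambda N\mathrm{KL}(\cdot\|\pi)$ by a constant. Along the interpolation of each step, Lemma A.3 in dimension $Nd'$ and (10) therefore give
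$$\frac d{dt}\Delta^N\le-\frac{\lambda J}2+4\lambda^2\ell^2d'\eta\le-\alpha'\Big(\Delta^N-\frac{18c_\tau\tau}{\gamma^2N}\Big)+4\lambda^2\ell^2d'\eta.$$
Grönwall's inequality up to time $\lambda\eta k$, followed by Lemma B.1, proves the claim. ∎

### B.4 Proof of Corollary 3.5

Take $\delta=\gamma\epsilon/10$. Given $\mu$, draw $w\sim\mu$ and then draw $w'$ from $\nu$ conditioned on $\|h_{w'}-h_w\|\le\delta$. The law $\mu'$ of $w'$ has density at most $1/\kappa$ with respect to $\nu$, so $\mathrm{KL}(\mu'\|\nu)\le K$. By (3) and (5),
$$U(\mu')-U(\mu)\le\int v_{\mu'}\,d(\mu-\mu')\le\frac{2\delta}\gamma U(\mu')=\frac\epsilon5U(\mu').$$
Hence $U(\mu')\le(1+\epsilon/4)U(\mu)$. Taking the infimum over $\mu$ gives $U^*\le\mathcal G^*\le(1+\epsilon/2)U_{\min}$, so $\tau$ is admissible.

Since $\|\nabla L\|^2\le2L$, the function $\sqrt L$ is $2^{-1/2}$-Lipschitz. Also $\|f_\mu\|\le\|a_\mu\|_{L^2(\mu)}$. Thus
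$$\sqrt{U_0}\le\sqrt{L(f_\mu)}+\|a_\mu\|_{L^2(\mu)}/\sqrt2\le\sqrt{(1+1/\gamma)U(\mu)}.$$
This gives $U_{\min}\ge\gamma U_0/2$ and $c_\tau\le2/\gamma$.

Next, $\beta\le24K/\epsilon$, $b\le25K/\epsilon$ and $\delta^2B\le\beta/100$, so $\Lambda\le31K/\epsilon$. Consequently,
$$\frac1{2\alpha\lambda}\le\frac{200(K/\epsilon)^2e^{31K/\epsilon}}{\lambda_wU_0\gamma^2}\le\frac{200e^{32K/\epsilon}}{\lambda_wU_0\gamma^2}.$$
For the stated $t$, Theorem 3.4(i) gives $\mathcal G(\mu_t)-\mathcal G^*\le c_\tau U_0\epsilon\gamma^2/8\le\epsilon U_{\min}/2$. Since $U\le\mathcal G$, the result follows. ∎

## C Proofs for Section 4

### C.1 Proof of Proposition 4.2

Fix $R>0$. For $|w|>R$, put $e=w/|w|$ and $\bar w=Re$. Then $|h_w-h_{\bar w}|^2\le\varphi(R|e\cdot z|)$, where $\varphi=(1-\tanh)^2$. This function decreases from $1$ to $0$ on $[0,\infty)$ and has integral at most $1$. Therefore
$$\|h_w-h_{\bar w}\|^2\le\int_0^\infty(-\varphi'(t))\,\rho(|e\cdot z|\le t/R)\,dt\le\zeta+c_A/R.$$
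For $|w|\le R$, put $\bar w=w$.

Let $\sigma=\sqrt\gamma/c_R$ and $\delta=\sqrt{\zeta+c_A/R}+\sqrt\gamma$. Every $w'$ with $|w'-\bar w|\le\sigma$ satisfies $\|h_{w'}-h_w\|\le\delta$. Shifting the Gaussian density and using the symmetry of the ball gives
$$\nu(|w'-\bar w|\le\sigma)\ge e^{-\lambda_wR^2/2}\,\nu(|w'|\le\sigma).$$
The centered ball contains a cube of half-width $\sigma/\sqrt{d'}$, and a standard Gaussian $\xi$ satisfies $\mathbb P(|\xi|\le t)\ge t/(t+3)$. Hence
$$\log\frac1{\kappa(\delta)}\le\frac{\lambda_wR^2}2+d'\log\Big(1+3c_R\sqrt{\tfrac{d'}{\gamma\lambda_w}}\Big).$$
Insert this into $\Lambda\le2b+2\delta^2B\le2b+4B(\zeta+c_A/R)+4\beta$, and choose $R=(c_AB/\lambda_w)^{1/3}$. ∎

### C.2 Proof of Theorem 4.3

For a unit vector $e=(e',e_0)$, we have $e\cdot z\sim N(e_0,|e'|^2)$. Either $|e'|\ge1/2$ or $|e_0|\ge3/4$, and in both cases this law has density at most $1$ on $[-1/4,1/4]$. Thus $\mathbb P(|e\cdot z|\le t)\le4t$ for all $t>0$.

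With probability at least $0.95$ over the sample, the following hold for a universal constant $C$.

1. We have $c_R^2,c_L\le Cd'$, by Markov's inequality.
2. Assumption 4.1 holds with $c_A=4$ and $\zeta=C\sqrt{d'/n}$, because slabs have VC dimension $O(d')$.
3. The empirical and population risks differ by at most $C\sqrt{d'/n}$, uniformly over networks with $\frac1N\sum_i|a_i|\le8$.

For the third item, the neurons form a bounded VC-subgraph class of dimension $O(d')$. Their absolutely convex hull therefore has Rademacher complexity $O(\sqrt{d'/n})$, and the contraction inequality applies since $|f^\circ|\le1$ (Wainwright, 2019, Chapters 4–5).

Condition on this event and take $U_0=1/2$. Since $\lambda_w=1/n$, we have $\mathrm{KL}(\mu^\circ\|\nu)\le M'$. Hence $\mathcal G^*\le\gamma/2+\lambda M'=2\epsilon_n$, and $\tau$ is admissible.

The constants are $\beta=8M'$, $B=4\sqrt{nM'}$, $S=6n$ and $c_\tau\le1/(8\epsilon_n)$. In particular, $\lambda_wB^2=16M'$ and $\zeta B=O(M')$. Since $d'\le n$, Proposition 4.2 gives $\Lambda=O(M')$. The quantities $D,\ell,c_\tau,1/\lambda$ are polynomial in $n$, and $\log n\le M'$. Thus $1/\alpha'\le e^{O(M')}$.

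The particle error in Theorem 3.4(ii) is at most $1/(\epsilon_n^3N)$. We can therefore choose $N=O(n^2)$, $\eta=e^{-O(M')}$ and $k=e^{O(M')}$ so that the theorem applies and each of its three terms is at most $\epsilon_n/3$. Then
$$\mathbb E\,U(\mu_{W_k})\le\mathcal G^N(P_k)\le3\epsilon_n.$$

By Markov's inequality, $U(\mu_{W_k})\le60\epsilon_n$ with probability at least $0.95$. In that case the empirical risk is at most $60\epsilon_n$ and $\frac1N\sum_ia_i^2\le60$. The third item completes the proof. ∎

## D Proofs for Section 5

With one data point, $h_w$ is a scalar $h(w)$. Writing $q(\mu)=\int h^2d\mu$, we find
$$a_\mu=\frac h{q+\gamma},\qquad U(\mu)=\frac\gamma{2(q+\gamma)},\qquad V_\mu=\frac{\min\{\tau,U(\mu)\}}\lambda\,\frac{h^2}{q+\gamma}.$$

### D.1 Proof of Theorem 5.1(i)

Let $A=\log^4(1/\gamma)$ and $\varrho=\sqrt{A\gamma}$. Choose a smooth radial $h$ with $0\le h\le\varrho$ and Lipschitz constant $O(1)$ such that:

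- $h=\varrho$ for $|w|\le\varrho/2$;
- $h=0$ for $\varrho\le|w|\le2\varrho$;
- $h$ is radially nondecreasing for $|w|\ge2\varrho$, and equals $\sqrt\gamma$ for $|w|\ge3\varrho$.

For small $\gamma$, every value of $h$ is attained in the unit ball. Hence $\kappa(\sqrt\gamma)\ge c\gamma^{d'/2}$.

Mix $\nu$ with $\nu(\cdot\mid|w|\le\varrho/2)$, giving the latter weight $A^{-1/2}$. The mixture has $q\ge\sqrt A\,\gamma$ and, by convexity, KL divergence $O(A^{-1/2}\log(1/\gamma))$. Thus $\mathcal G^*=O(1/\log(1/\gamma))$.

For small $\gamma$, we have $\nu(|w|\le3\varrho)\le1/(2A)$, so $q(\nu)<2\gamma$. Let $t_1$ be the first time at which $q(\mu_t)=2\gamma$. Until then $U(\mu_t)\ge1/6$, so $t_*\ge t_1$, and we may assume $t_1<\infty$. Since $q(\mu)\le\gamma+A\gamma\,\mu(|w|\le\varrho)$,
$$\mu_{t_1}(|w|\le\varrho)\ge1/A.\tag{11}$$

For $t\le t_1$, we have $V_{\mu_t}=c_th^2/\gamma$ with $c_t\ge\beta/9$. Let $\bar w_t$ solve (1) with the fixed potential $\bar V=\beta h^2/(9\gamma)$. The function $h^2$ is radially nondecreasing on $\{|w|\ge\varrho\}$. By the comparison theorem for one-dimensional diffusions, the radial processes can be coupled so that $|w_t|\ge|\bar w_t|$ until $t_1$ or until $|\bar w_t|$ reaches $\varrho$.

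The finite measure $\bar\nu=e^{\bar V-\beta/9}\nu$ is invariant for $\bar w_t$ and equals $\nu$ on $\{|w|>3\varrho\}$. Hence the evolution of $\nu$ restricted to this set stays below $\bar\nu$.

Take a smooth cutoff $0\le\psi\le1$ that equals $1$ on $\{|w|\le\varrho\}$ and $0$ on $\{|w|\ge2\varrho\}$. It can be chosen so that the generator $\mathcal L$ of $\bar w_t$ satisfies $|\mathcal L\psi|\le C\lambda\varrho^{-2}$. Moreover, $\mathcal L\psi$ is supported in the shell $\varrho\le|w|\le2\varrho$, where $\bar V=0$. Dynkin's formula gives
$$\mathbb P\Big(|\bar w_0|>3\varrho,\ \min_{t\le t_1}|\bar w_t|\le\varrho\Big)\le t_1\int|\mathcal L\psi|\,d\bar\nu\le C\lambda t_1e^{-\beta/9}\varrho^{d'-2}.$$
Together with (11), this yields $1/(2A)\le C\lambda t_1e^{-\beta/9}\varrho^{d'-2}$. Substituting $A$ and $\varrho$ proves the claim. ∎

### D.2 Proof of Theorem 5.1(ii)

Let $R^2=1/(10\lambda\gamma)$ and $h(w)=\varphi(w-R)$. Here $\varphi$ is a fixed smooth nondecreasing function that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

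The mixture $(1-\gamma)\nu+\gamma\,\nu(\cdot\mid w\ge R+1)$ has $q\ge\gamma$. For small $\gamma$, it follows that
$$\mathcal G^*\le\tfrac14+\lambda\gamma\big((R+2)^2/2+1\big)<\tfrac13.$$
Since $U(\mu)\ge2/5$ whenever $q(\mu)\le\gamma/4$, a finite $t_*$ requires $\mu_{t_*}([R,\infty))\ge\gamma/4\ge1/(40R^2)$.

Until it reaches $[R,\infty)$, the process (1) coincides with a stationary Ornstein–Uhlenbeck process. Dynkin's formula, with a cutoff rising from $0$ at $R-1$ to $1$ at $R$, gives
$$\mu_t([R,\infty))\le(1+C\lambda Rt)\,e^{-(R-1)^2/2}.$$
For large $R$, we conclude that $t_*\ge e^{R^2/4}=\exp(1/(40\lambda\gamma))$. ∎
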